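# Which Losses Can Be Cross-Validated by Gaussian Randomization? A Converse and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Antithetic Gaussian cross-validation estimates prediction error with vanishing bias and bounded variance when the prediction interacts linearly with the test data in the loss. We prove a converse in the normal means problem with known variance. Among losses that are Lipschitz in the prediction and of polynomial growth in the test data, no other loss admits this guarantee for all Lipschitz predictors, whatever the estimator.

We then quantify the obstruction for coordinatewise, non-affine Lipschitz losses of the residual. For each such loss, we determine the minimax root mean squared error over 2-Lipschitz predictors and unrestricted means, up to a factor $\sqrt{\log n}$. It is never $O(n^{-1/2})$. Its exact order is $n^{-1/4}/\log n$ for absolute and quantile losses, and $n^{-1/4}/(\log n)^{3/2}$ for Huber loss. For these losses, the exponent $1/4$ cannot be improved even for the lasso with identity design. The upper bounds are attained by an explicit extension of Stein's risk estimate.

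## 1. Introduction

With i.i.d. observations, cross-validation is indifferent to the choice of loss. A held-out point has the law of a future point, so absolute error is as easy to evaluate as squared error.

In fixed-design problems, one can instead manufacture training and test sets by adding Gaussian noise to the response. Liu, Panigrahi and Soloff (2024), henceforth LPS, showed that making the noise vectors sum to zero removes the bias–variance tradeoff of this approach for smooth predictors. Their theory covers squared error and exponential-family log-likelihoods, and they remark that the method should extend to other losses.

The manufactured test set, however, is much noisier than a future observation. For the losses they analyze, the extra noise enters linearly and averages out. For other losses it does not, and one may hope that a better randomization or correction would repair this.

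In this paper, we show that no repair exists for exactly normal data and losses of polynomial growth. We also determine how accurately prediction error can be estimated under Lipschitz losses of the residual. The next section states the framework and the results.

## 2. Framework, contributions, and related work

### 2.1 The framework and the antithetic estimator

We observe $Y\sim\mathcal N(\theta,I_n)$, with the known noise variance scaled to one. For a predictor $g$ and a loss $\mathcal L$, the estimand is
$$\mathrm{PE}(g,\theta)=\mathbb E_\theta\,\mathcal L(g(Y),\widetilde Y),$$
where $\widetilde Y$ is an independent copy of $Y$. An *estimator* is any function of $Y$ and of independent auxiliary randomness. It may use complete knowledge of $g$ and $\mathcal L$.

We call a loss *linear in the test data* if, for every prediction $a$ and almost every $y$,
$$\mathcal L(a,y)=A(a)-\eta(a)^\top y+b(y).\tag{1}$$
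This includes squared error, Bregman divergences $D(y,a)$, and exponential-family negative log-likelihoods with sufficient statistic $y$.

For such a loss, LPS draw $\omega^{(1)},\dots,\omega^{(K)}\sim\mathcal N(0,I_n)$ with $\sum_k\omega^{(k)}=0$, fit $a_k=g(Y+\sqrt\alpha\,\omega^{(k)})$, and report
$$\mathrm{CV}_\alpha=\frac1K\sum_{k=1}^K\Big\{A(a_k)-\eta(a_k)^\top\big(Y-\omega^{(k)}/\sqrt\alpha\big)\Big\}+b(Y).$$
As $\alpha\to0$, the bias vanishes and the variance stays bounded. We will rule out even a local version of this behavior for other losses.

**Definition.** A sequence of estimators $(T_m)$ is *stable* for $g$ if $\mathbb E_\theta T_m\to\mathrm{PE}(g,\theta)$ for all $\theta$ in some open set, and $\sup_m\operatorname{Var}_{\theta_0}T_m<\infty$ at some point $\theta_0$ of that set.

Throughout, $Z,\widetilde Z$ are independent standard normal vectors, $\varphi_s$ is the $\mathcal N(0,s)$ density, and $\varphi=\varphi_1$. We write $\widehat f(\xi)=\int e^{-i\xi^\top x}f(x)\,dx$.

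### 2.2 Highlights of our results

1. **The class (1) cannot be enlarged.** Consider losses that are Lipschitz in the prediction and of polynomial growth, with predictions in a compact convex set. Every Lipschitz predictor has a stable sequence if and only if (1) holds. This is true in every dimension, and the loss need not be a sum over coordinates. Thus, whenever any method has this guarantee, antithetic cross-validation already has it.

2. **Each Lipschitz loss has its own rate.** For $\mathcal L(a,y)=n^{-1}\sum_j\rho(y_j-a_j)$, the minimax error over 2-Lipschitz predictors and $\theta\in\mathbb R^n$ is governed by the growth of $(\rho*\varphi_2)'$ in the complex plane. In particular:

| Loss $\rho$ | Order of the minimax root mean squared error |
|---|---|
| Absolute or quantile | $n^{-1/4}(\log n)^{-1}$ |
| Huber | $n^{-1/4}(\log n)^{-3/2}$ |
| Welsch, $1-e^{-x^2/(2s)}$ with $s>0$ | $n^{-(1+s)/(4+2s)}$ |

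3. **The obstruction appears for the lasso.** If $\rho$ is Lipschitz and does not extend to an entire function, soft thresholding has no stable sequence. Nor can its prediction error be estimated uniformly in $\theta$ at any rate $n^{-1/4-\delta}$ with $\delta>0$.

### 2.3 Related work and contributions

Risk estimation for losses of the form (1) goes back to Stein (1981) and to the covariance penalties of Efron (1986, 2004). Oliveira, Lei and Tibshirani (2024) developed the coupled bootstrap, which LPS improve.

The closest optimality result is due to Chattopadhyay, Liu and Panigrahi (2026). For squared error and exchangeable randomization with normal marginals, they show that antithetic correlation is necessary for bounded variance. Their result compares randomization schemes for one loss. Ours covers all estimators and identifies the losses.

For quantile loss, Mukherjee, Brown and Rusmevichientong (2015) construct consistent risk estimates for linear shrinkage rules. They assume that the ratio of training to test variance is below $1/(4e)$. We treat equal variances and nonlinear, nonseparable predictors, with matching lower bounds.

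Several of our tools are borrowed. Doss and Sethuraman (1989) showed that bias reduction forces unbounded variance when no unbiased estimator exists, and the growth estimate in Lemma 3.2 is that of Bargmann (1961). Our two-prior inequality follows Brown and Low (1996) and Cai and Low (2011). Polyanskiy and Wu (2019) show that such bounds are tight for broad classes of separable functionals. Oscillating priors and spectral cutoffs are standard in deconvolution (Fan, 1991), and Stefanski (1989) used complex arguments for unbiased estimation under normal noise.

The rest of the paper proceeds as follows.

1. Section 3 proves the converse, using Hardy's uncertainty principle.
2. Section 4 gives the minimax rates and treats the lasso.
3. Section 5 gives a randomized estimator that uses finitely many fits.
4. Section 6 lists open questions. Deferred proofs are in the appendices.

## 3. A converse for the normal means problem

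**Assumption 1.** Predictions lie in a compact convex set $\mathcal A\subset\mathbb R^d$. The loss is Borel, and for some $C,q$,
$$|\mathcal L(a,y)|\le C(1+\|y\|)^q,\qquad|\mathcal L(a,y)-\mathcal L(a',y)|\le C\|a-a'\|(1+\|y\|)^q.$$

Let $\mathcal X$ be the set of 1-Lipschitz maps $\mathbb R^n\to\mathcal A$, with the topology of locally uniform convergence. It is compact and metrizable by the Arzelà–Ascoli theorem.

**Theorem 3.1 (Characterization).** *Fix $n\ge1$ and let Assumption 1 hold.*

*(a) If $\mathcal L$ has the form (1), then $\mathrm{CV}_{1/m}$ is stable for every Lipschitz $g:\mathbb R^n\to\mathcal A$ and every $K\ge2$.*

*(b) Otherwise, the predictors that have a stable sequence form a meagre subset of $\mathcal X$. In particular, by Baire's theorem, some 1-Lipschitz predictor has none.*

Part (a) is essentially due to LPS. For part (b), we first express stability as a growth condition. If $\mathcal L(g(y),\tilde y)$ has polynomial growth, the prediction error extends to the entire function
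$$\mathrm{PE}(g,z)=\mathbb E\big[\mathcal L(g(Z),\widetilde Z)\,e^{z^\top(Z+\widetilde Z)-z^\top z}\big],\qquad z\in\mathbb C^n.$$

**Lemma 3.2 (Growth).** *If $\mathcal L(g(y),\tilde y)$ has polynomial growth and $g$ has a stable sequence, then $|\mathrm{PE}(g,z)|\le Ce^{\|z-\theta_0\|^2/2}$ on $\mathbb C^n$.*

*Proof.* With $u=z-\theta_0$, put $G_m(z)=\mathbb E_{\theta_0}[T_m\exp\{u^\top(Y-\theta_0)-u^\top u/2\}]$. This function is entire and equals $\mathbb E_\theta T_m$ at real $\theta$. The second moments of $T_m$ at $\theta_0$ are bounded, so Cauchy–Schwarz gives $|G_m(z)|\le Ce^{\|u\|^2/2}$. By Montel's theorem, a subsequence converges to an entire function with the same bound. The limit agrees with $\mathrm{PE}(g,\cdot)$ on an open subset of $\mathbb R^n$, hence everywhere. ∎

We also use the following result (Hardy, 1933; for general $n$, see Bonami, Demange and Jaming, 2003).

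**Hardy's theorem.** *If $|f(x)|$ and $|\widehat f(x)|$ are both at most $C(1+\|x\|)^Ne^{-\|x\|^2/2}$ on $\mathbb R^n$, then $f(x)=P(x)e^{-\|x\|^2/2}$ almost everywhere, for a polynomial $P$.*

The main difficulty is that prediction error is nonlinear in $g$. We handle this by constructing a family of predictors whose average loss is exactly linear in a perturbation.

*Proof of Theorem 3.1.* (a) Integrating $\mathcal L(a,y)-\mathcal L(a',y)$ against $1$ and $y$ under the standard normal law shows that $A$ and $\eta$ are Lipschitz. Also, $b$ has polynomial growth almost everywhere. Because the $\omega^{(k)}$ sum to zero, we may subtract $\eta(g(Y))$ from $\eta(a_k)$ in the term containing $1/\sqrt\alpha$. Hence, uniformly in $\alpha$,
$$|\mathrm{CV}_\alpha|\le C\Big(1+\|Y\|+\sum_k\|\omega^{(k)}\|^2\Big)+|b(Y)|,$$
which bounds the variance. Since $a_k$ is independent of $Y-\omega^{(k)}/\sqrt\alpha$, the mean is $\mathbb E[A(a_1)-\eta(a_1)^\top\theta+b(Y)]$. It tends to $\mathrm{PE}(g,\theta)$ by dominated convergence.

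(b) Suppose the predictors with a stable sequence do not form a meagre set. We deduce (1) in three steps.

*Step 1: a uniform bound.* Define
$$\Gamma_g(\xi)=\mathbb E\big[\mathcal L(g(Z),\widetilde Z)e^{i\xi^\top(Z+\widetilde Z)}\big]=e^{-\|\xi\|^2}\mathrm{PE}(g,i\xi).$$
For $N\in\mathbb N$, let $\mathcal X_N$ consist of those $g\in\mathcal X$ with $|\Gamma_g(\xi)|\le Ne^{-\|\xi\|^2/2}$ for all $\xi\in\mathbb R^n$. These sets are closed, by dominated convergence. By Lemma 3.2, their union contains every predictor with a stable sequence, so one of them has an interior point $g_0$. Thus there are $N$ and $M$ such that $\mathcal X_N$ contains every $g\in\mathcal X$ agreeing with $g_0$ on $\{\|y\|\le M\}$.

*Step 2: linearization.* Fix $a_0,a_1\in\mathcal A$ and put $a(t)=a_0+t(a_1-a_0)$. Let $\zeta$ be continuous on $[0,1]$, with $|\zeta|\le1/2$ and $\int\zeta=0$. For $|s|\le1$, let $Q(\cdot,s)$ be the quantile function of the density $1+s\zeta$. Then $Q(u,0)=u$, and implicit differentiation gives
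$$|\partial_sQ|=\frac{|\int_0^Q\zeta|}{1+s\zeta(Q)}\le1.$$

Let $D=\max(1,\operatorname{diam}\mathcal A)$. Let $w:\mathbb R^n\to[-1,1]$ be $1/D$-Lipschitz and vanish on $\{\|y\|\le2M+D\}$. For $u\in[0,1]$, define
$$g_{u,w}(y)=\begin{cases}g_0(y),&\|y\|\le M,\\ g_0\big((2M-\|y\|)\,y/\|y\|\big),&M\le\|y\|\le2M,\\ g_0(0)+\frac{\|y\|-2M}{D}\{a(u)-g_0(0)\},&2M\le\|y\|\le2M+D,\\ a(Q(u,w(y))),&\|y\|\ge2M+D.\end{cases}$$
This map is continuous, takes values in $\mathcal A$, and is 1-Lipschitz along segments within each region. It therefore belongs to $\mathcal X_N$. By the definition of $Q$,
$$\int_0^1\big\{\mathcal L(g_{u,w}(y),\tilde y)-\mathcal L(g_{u,0}(y),\tilde y)\big\}\,du=w(y)h(\tilde y),\qquad h=\int_0^1\mathcal L(a(t),\cdot)\,\zeta(t)\,dt.$$
Averaging $\Gamma_{g_{u,w}}-\Gamma_{g_{u,0}}$ over $u$ yields
$$\big|\mathbb E\,w(Z)e^{i\xi^\top Z}\big|\cdot\big|\mathbb E\,h(Z)e^{i\xi^\top Z}\big|\le2Ne^{-\|\xi\|^2/2}.\tag{2}$$

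*Step 3: the uncertainty principle.* Put $\psi(y)=\min\{1,(\|y\|-2M-D)_+\}$. For each $\xi$, the real and imaginary parts of $\psi(y)e^{-i\xi^\top y}/\{D(1+\|\xi\|)\}$ are admissible choices of $w$. Since $\mathbb E\psi(Z)>0$, (2) gives
$$\big|\mathbb E\,h(Z)e^{i\xi^\top Z}\big|\le C(1+\|\xi\|)e^{-\|\xi\|^2/2}.$$
The function $h$ has polynomial growth, so by Hardy's theorem it is a polynomial almost everywhere. Then $e^{\|\xi\|^2/2}\,\mathbb E\,h(Z)e^{i\xi^\top Z}$ is a polynomial of the same degree. The last display forces this degree to be at most one.

By scaling, $h$ is affine for every continuous $\zeta$ with integral zero. Take $\zeta$ to be a difference of two probability densities that concentrate at $1$ and at $0$. By Assumption 1, $h\to\mathcal L(a_1,\cdot)-\mathcal L(a_0,\cdot)$ in Gaussian $L^2$, where the affine functions form a closed subspace. So this difference is affine for every $a_1$. This is (1), with $b=\mathcal L(a_0,\cdot)$. ∎

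**Remark 1.** The growth condition cannot be dropped. For $n=1$ and Lipschitz $g$, the statistic $e^{Y-g(Y-1)}$ has finite variance and is unbiased for $\mathbb E\,e^{\widetilde Y-g(Y)}$.

## 4. Mean squared error analysis for Lipschitz losses

From now on, predictions range over $\mathbb R^n$ and $\mathcal L(a,y)=n^{-1}\sum_j\rho(y_j-a_j)$.

**Assumption 2.** The function $\rho:\mathbb R\to\mathbb R$ is 1-Lipschitz and not affine.

Let $\mathcal G_n$ be the class of 2-Lipschitz maps $\mathbb R^n\to\mathbb R^n$. It contains the fitted values of least squares with any fixed convex penalty. Define
$$\mathcal R_n(\rho,g)=\inf_T\sup_{\theta\in\mathbb R^n}\big\{\mathbb E_\theta(T-\mathrm{PE}(g,\theta))^2\big\}^{1/2},\qquad\mathcal R_n(\rho)=\sup_{g\in\mathcal G_n}\mathcal R_n(\rho,g).$$
Except in the proof of Theorem 4.5, constants $c,C$ depend only on $\rho$.

### 4.1 The minimax rate

Write $\rho_s=\rho*\varphi_s$, which is an entire function. The rate is determined by
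$$B(\xi)=\sup_{a\in\mathbb R}|\rho_2'(a+i\xi)|=e^{\xi^2/4}\sup_{a\in\mathbb R}\Big|\int\rho'(u)\varphi_2(u-a)e^{iu\xi/2}\,du\Big|.\tag{3}$$
For $\xi>0$, put $\kappa(\xi)=\xi^{-1}\log B(\xi)$.

**Theorem 4.1 (Minimax rate).** *Let Assumption 2 hold and put $R=\sqrt{\log n}$. For all sufficiently large $n$,*
$$c\,\frac{B(R)}{R\sqrt n}\le\mathcal R_n(\rho)\le C\,\frac{B(R)}{\kappa(R)\sqrt n}.$$
*The two sides differ by a factor $O(\sqrt{\log n})$. They have the same order if $\liminf_{\xi\to\infty}\xi^{-2}\log B(\xi)>0$. In every case, for large $n$,*
$$n^{-1/2}e^{c\sqrt{\log n}}\le\mathcal R_n(\rho)\le Cn^{-1/4}(\log n)^{-1/2}.$$

**Example 1.** Each loss in the table of Section 2.2, after rescaling, satisfies the condition for matching bounds.

- For absolute and quantile losses, $\rho'$ has a single jump. One integration by parts in (3) gives $B(\xi)\asymp e^{\xi^2/4}/\xi$.
- For Huber loss, two integrations by parts give $B(\xi)\le Ce^{\xi^2/4}/\xi^2$. At $a=1$, the two boundary terms have unequal moduli and the remainder is of smaller order. Thus $B(\xi)\asymp e^{\xi^2/4}/\xi^2$.
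- For Welsch loss, $\rho_2'(z)$ is proportional to $z\varphi_{2+s}(z)$, so $B(\xi)\asymp\xi e^{\xi^2/(4+2s)}$. Every exponent strictly between $1/4$ and $1/2$ therefore occurs.

Both bounds rest on the following lemma, proved in Appendix C.

**Lemma 4.2 (Regularity of $B$).** *Under Assumption 2, there is $R_0\ge1$ such that the following hold for $R\ge R_0$, with $\kappa=\kappa(R)$ and $V=B(R)/\kappa$.*

*(i) $0<\kappa(R_0)\le\kappa\le R/4$, and $1\le V\le4e^{R^2/4}/R$.*

*(ii) $B(\xi)\le B(R)e^{-\kappa(R-\xi)}$ for $0\le\xi\le R$, and $B(\xi)e^{-\xi^2/2}\le B(R)e^{-R^2/2}e^{-\kappa(\xi-R)}$ for $\xi\ge R$.*

*(iii) $\sup_a|\rho_2^{(m+1)}(a+i\xi)|\le C_m(1+|\xi|)^mB(\xi)$ for all real $\xi$ and integers $m\ge0$.*

Given the first display of Theorem 4.1, its other assertions follow from (i). We will also use the following identity, obtained by completing the square:
$$\int e^{-i\xi x}\varphi(x)\rho_1(x+a)\,dx=e^{-\xi^2/2}\rho_2(a-i\xi).\tag{4}$$

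### 4.2 Lower bound

The intuition for the exponent $1/4$ is as follows. An oscillation of frequency $R$ in the distribution of the means is damped by $e^{-R^2/2}$ in the law of $Y_j$. In the law of $(Y_j,\widetilde Y_j)$ it is damped only by $e^{-R^2/4}$. At $R=\sqrt{\log n}$, the data cannot reliably detect it, yet it can move the estimand by nearly $n^{-1/4}$.

Suppose $g_j(y)=y_j-r(y_j)$ for a bounded function $r$. Then $\mathrm{PE}(g,\theta)=n^{-1}\sum_jF(\theta_j)$, where
$$F(t)=\int\varphi(x)\,\rho_1\big(x+r(t-x)\big)\,dx.\tag{5}$$

**Lemma 4.3 (Two priors).** *For such $g$, let $\Theta\sim\mathcal N(0,\tau^2)$ and $v=\tau^2/(1+\tau^2)$. If $ne^{-v\xi^2}\le e$, then*
$$\big|\mathbb E\big[\{F(\Theta)-\mathbb EF(\Theta)\}e^{-i\xi\Theta}\big]\big|\le5\big\{\mathcal R_n(\rho,g)+n^{-1/2}\operatorname{sd}F(\Theta)\big\}.$$

*Proof.* Let $f(t)=\cos(\xi t+t_0)$. Let $\pi_0$ be the law of $\Theta$, and let $\pi_1$ have density $1+\{f-\mathbb Ef(\Theta)\}/2$ relative to $\pi_0$. Write $\mu_l=\int F\,d\pi_l$. Let $P_l$ be the law of $Y$ when the means are drawn independently from $\pi_l$.

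Under $\pi_0$, the posterior of $\theta_j$ is $\mathcal N(vY_j,v)$, so $|\mathbb E[f(\theta_j)\mid Y_j]|\le e^{-v\xi^2/2}$. The likelihood ratio therefore satisfies
$$\mathbb E_{P_0}(dP_1/dP_0)^2\le(1+e^{-v\xi^2}/4)^n\le e^{e/4}<2.$$
Suppose $T$ has root mean squared error at most $\Delta$ for every $\theta$. Then $|\mathbb E_{P_1}T-\mu_1|\le\Delta$. By Cauchy–Schwarz,
$$|\mathbb E_{P_1}T-\mu_0|\le\sqrt2\,\{\Delta+n^{-1/2}\operatorname{sd}F(\Theta)\}.$$
Finally, $\mu_1-\mu_0=\frac12\operatorname{Cov}(F(\Theta),f(\Theta))$. Maximize over $t_0$ and use $2(1+\sqrt2)<5$. ∎

*Proof of the lower bound in Theorem 4.1.* Choose $a$ with $|\rho_2'(a-iR)|\ge B(R)/2$. For a constant $\varepsilon\in(0,1)$, take
$$r(y)=a+\frac\varepsilon R\cos(Ry).$$
The resulting predictor is smooth, coordinatewise increasing, and belongs to $\mathcal G_n$. The function $F$ has period $2\pi/R$, and $|F-\rho_2(a)|\le\varepsilon/R$.

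Write $F(t)=\sum_mc_me^{imRt}$. By (4) and (5),
$$c_1=\frac{e^{-R^2/2}}{2\pi}\int_0^{2\pi}e^{-it}\rho_2\Big(a+\frac\varepsilon R\cos t-iR\Big)\,dt.$$
A Taylor expansion and Lemma 4.2(iii) give
$$\Big|\sqrt n\,c_1-\frac{\varepsilon}{2R}\rho_2'(a-iR)\Big|\le\frac{C\varepsilon^2B(R)}R.$$
Fix $\varepsilon$, depending only on $\rho$, so small that $|c_1|\ge\varepsilon B(R)/(8R\sqrt n)$.

Apply Lemma 4.3 with $\tau=\xi=R$, which is allowed because $vR^2\ge R^2-1$. Since $|c_m|\le1$ for $m\ne0$, the expectation in that lemma equals
$$\sum_{m\ne0}c_m\big\{e^{-(m-1)^2R^4/2}-e^{-(m^2+1)R^4/2}\big\}=c_1+O(e^{-R^4/2}).$$
Hence
$$5\mathcal R_n(\rho,g)\ge\frac{\varepsilon\{B(R)/8-5\}}{R\sqrt n}-O(e^{-R^4/2}).$$
This proves the bound, because $B(R)\ge e^{\kappa(R_0)R}\to\infty$. ∎

### 4.3 Upper bound and connection with SURE

Fix a smooth function $\chi_0$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $R\ge R_0$, let $\chi(\xi)=\chi_0(R(|\xi|-R))$, and define the real kernel
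$$J_0(x,a)=\frac1{2\pi}\int e^{i\xi x}\chi(\xi)\rho_2(a-i\xi)\,d\xi.\tag{6}$$
Let $r(y)=y-g(y)$ be the residual map and $e_j$ the $j$th coordinate vector. Our estimator is
$$T_R(g)=\frac1n\sum_{j=1}^n\int J_0\big(x,r_j(Y-xe_j)\big)\,dx.$$

**Remark 2.** Formally set $\chi=1$ and $\rho(x)=x^2$. Then $\rho_2(z)=z^2+2$, and the $j$th summand becomes $r_j(Y)^2+2\partial_jg_j(Y)$. Thus $T_R$ extends Stein's unbiased risk estimate (SURE).

We compare $T_R$ with the realized error $\mathrm{Err}(g)=n^{-1}\sum_j\rho_1(\theta_j-g_j(Y))$, whose mean is $\mathrm{PE}(g,\theta)$.

**Proposition 4.4 (Error of $T_R$).** *Let Assumption 2 hold, and let each coordinate $g_j:\mathbb R^n\to\mathbb R$ be 2-Lipschitz. For every $\theta$ and every $R\ge R_0$, with $V$ as in Lemma 4.2,*
$$\|T_R(g)-\mathrm{Err}(g)\|_{L^2}\le CV\big(n^{-1/2}+e^{-R^2/2}\big).$$

The proof is in Appendix A.1. For $g\in\mathcal G_n$, $\mathrm{Err}(g)$ is a $2/\sqrt n$-Lipschitz function of $Y$. The Gaussian Poincaré inequality gives
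$$\|\mathrm{Err}(g)-\mathrm{PE}(g,\theta)\|_{L^2}\le2/\sqrt n.\tag{7}$$
Taking $R=\sqrt{\log n}$ completes the proof of Theorem 4.1. By (7), that theorem also holds with the realized error as the target.

### 4.4 The lasso

The predictor in Section 4.2 was designed to be difficult. The same exponent arises for soft thresholding, $g^\lambda_j(y)=\operatorname{sign}(y_j)(|y_j|-\lambda)_+$, which is the lasso with identity design.

**Theorem 4.5 (Soft thresholding).** *Fix $\lambda>0$. Let Assumption 2 hold, and suppose $\rho$ is not the restriction of an entire function.*

*(a) For every $n$, the predictor $g^\lambda$ has no stable sequence.*

*(b) For every $\delta>0$, $\limsup_{n\to\infty}n^{1/4+\delta}\,\mathcal R_n(\rho,g^\lambda)=\infty$.*

The proof is in Appendix A.2. The theorem covers absolute, quantile, Huber and log-cosh losses. Under squared error, by contrast, SURE for $g^\lambda$ is an average of bounded independent terms, and its error is $O(n^{-1/2})$ uniformly in $\theta$.

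## 5. A randomized estimator with few fits

The estimator $T_R$ perturbs one coordinate at a time. We can instead perturb a sparse random set of coordinates in each fit.

Let $p(x)=\frac3{2R}(1+|x|/R)^{-4}$, a density with second moment $R^2$. Let $\omega$ have independent coordinates, each drawn from $p$ with probability $\gamma$ and equal to zero otherwise. Define
$$W_j(\omega)=\frac{\mathbf 1\{\omega_j\ne0\}}{\gamma\,p(\omega_j)}\Big\{J_0\big(\omega_j,r_j(Y-\omega)\big)-J_0\big(\omega_j,r_j(Y)\big)\Big\}.$$
For independent copies $\omega^{(1)},\dots,\omega^{(K)}$, put
$$\widehat T_K=\frac1{nK}\sum_{k=1}^K\sum_{j=1}^n\big\{\rho_2(r_j(Y))+W_j(\omega^{(k)})\big\}.$$
This estimator evaluates $g$ at $K+1$ points and uses no derivatives.

**Theorem 5.1 (Few fits).** *Let Assumption 2 hold and let $1\le K\le\sqrt n$. Take $\gamma=(nK)^{-1/3}$ and $R^2=\frac23\log(nK)$. For all sufficiently large $n$, every $g\in\mathcal G_n$ and every $\theta$,*
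$$\|\widehat T_K-\mathrm{PE}(g,\theta)\|_{L^2}\le C(nK)^{-1/6}\sqrt{\log n}.$$

The proof is in Appendix B. Two fits already give a polynomial rate, and about $\sqrt n$ fits attain the exponent $1/4$.

## 6. Concluding remarks

Under Assumption 1, antithetic cross-validation already covers every loss for which stable estimation is possible for all Lipschitz predictors. For common robust losses, the obstacle is a lack of information in the data, which no amount of refitting removes. Three questions remain open.

1. Theorem 4.1 leaves a gap of at most $\sqrt{\log n}$ when $\liminf\xi^{-2}\log B(\xi)=0$.
2. Our minimax lower bounds allow unrestricted means. Faster rates may be possible when the means are uniformly bounded, although Theorem 3.1 still applies.
3. We have not shown that the dependence on $K$ in Theorem 5.1 is optimal.

## Appendix A. Proofs for Section 4

### A.1 Proof of Proposition 4.4

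Define $J_1$ and $J_2$ as in (6), replacing $\chi(\xi)$ respectively by
$$\frac{\chi(\xi)}{1+i\xi}\qquad\text{and}\qquad\frac{\{1-\chi(\xi)\}e^{-\xi^2/2}}{i\xi}.$$
By Lemma 4.2(iii) and the bound $B(\xi)\le e^{\xi^2/4}$, all three kernels are Schwartz functions of $x$, with seminorms $O(1+|a|)$ for fixed $R$. Since $r$ grows at most linearly, this justifies the interchanges and integrations by parts below.

Let $S_j$ and $\ell_j$ be the $j$th summands of $nT_R(g)$ and $n\,\mathrm{Err}(g)$. Let $\mathbb E_j$ integrate out $Y_j$ alone.

*Conditional bias.* Fix the other coordinates, and write $r(u)$ for the 3-Lipschitz function $r_j(u,Y_{-j})$. By (4), comparison of Fourier transforms gives
$$\varphi(x)\rho_1(x+a)-\{J_0(\cdot,a)*\varphi\}(x)=\partial_xJ_2(x,a).$$
Evaluate this at $x=\theta_j-u$ and $a=r(u)$, and integrate over $u$. We obtain
$$\mathbb E_j(\ell_j-S_j)=\int(\partial_xJ_2)(\theta_j-u,r(u))\,du=\int(\partial_aJ_2)(\theta_j-u,r(u))\,r'(u)\,du.$$
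The second equality holds because the derivative of $u\mapsto J_2(\theta_j-u,r(u))$ integrates to zero. By Lemma C.1,
$$|\mathbb E_j(\ell_j-S_j)|\le CVe^{-R^2/2}.\tag{8}$$

*Fluctuation.* Put $U_j(y)=\int J_1(x,r_j(y-xe_j))\,dx$. By Lemma C.1, $U_j$ is $CV$-Lipschitz. Substituting $u=y_j-x$ and using $J_0=J_1+\partial_xJ_1$ shows that $S_j=U_j+\partial_jU_j$. Lemma C.2, with $H_j=U_j-\ell_j$, now gives
$$\Big\|\sum_j(I-\mathbb E_j)(S_j-\ell_j)\Big\|_{L^2}\le CV\sqrt n.$$
Combine this with (8) and divide by $n$. ∎

### A.2 Proof of Theorem 4.5

Let $F$ be the function (5) for soft thresholding. It is entire, and bounded on $\mathbb R$. We first show that no $\beta\in(0,1)$ satisfies
$$|F(x+i\xi)|\le Ce^{\beta\xi^2}\qquad(0\le x\le2,\ \xi\in\mathbb R).\tag{9}$$

Here the residual $r$ clips its argument to $[-\lambda,\lambda]$, and $F(t)=\mathbb E\rho(\widetilde Z_1-Z_1+r(t+Z_1))$. Differentiating gives
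$$F'(t)=\mathbb E\big[\rho'(t+\widetilde Z_1)\mathbf 1\{|t+Z_1|<\lambda\}\big]=\rho_1'(t)\int_{-\lambda}^\lambda\varphi(u-t)\,du.$$
By analytic continuation,
$$|F'(1+i\xi)|=e^{\xi^2}\,\Big|\int\rho'(u)\varphi(u-1)e^{i\xi u}du\Big|\cdot\Big|\int_{-\lambda}^\lambda\varphi(u-1)e^{i\xi u}du\Big|.$$
Integration by parts bounds the last factor below by $\{\varphi(\lambda-1)-\varphi(\lambda+1)\}/|\xi|-C/\xi^2$. The leading coefficient is positive.

If (9) held, Cauchy's estimate would give $|F'(1+i\xi)|\le Ce^{\beta(|\xi|+1)^2}$. The Fourier transform of $\rho'\varphi(\cdot-1)$ would then be $O(e^{-c\xi^2})$. By Fourier inversion, $\rho'$ would agree almost everywhere with an entire function. Then $\rho$ would extend to an entire function, a contradiction.

(a) If a stable sequence existed, Lemma 3.2 with $z_2=\dots=z_n=0$ would give (9) with $\beta=1/2$.

(b) Suppose $\mathcal R_n(\rho,g^\lambda)\le Cn^{-1/4-\delta}$ for all $n$. We may assume $\delta\le1/4$. Choose $\tau$ so that $b=v(1/4+\delta)>1/4$, and put $G=\{F-\mathbb EF(\Theta)\}\varphi_{\tau^2}$.

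For each real $\xi$, Lemma 4.3 with $n=\lceil e^{v\xi^2}\rceil$ gives $|\widehat G(\xi)|\le Ce^{-b\xi^2}$. Fourier inversion yields $|G(x+i\xi)|\le Ce^{\xi^2/(4b)}$. Since $|\varphi_{\tau^2}(x+i\xi)|\ge\varphi_{\tau^2}(x)$, this implies (9) with $\beta=1/(4b)<1$, which is impossible. ∎

## Appendix B. Proof of Theorem 5.1

Let $\omega^{-j}$ be $\omega$ with its $j$th coordinate set to zero. Define $g^\omega_j(y)=g_j(y-\omega^{-j})$. Each $g_j^\omega$ is 2-Lipschitz, and its residual is $r_j(y-\omega^{-j})$. Since $\int J_0(x,a)\,dx=\rho_2(a)$,
$$\widehat T_K=\frac1K\sum_k\big\{T_R(g^{\omega^{(k)}})+\Delta(\omega^{(k)})\big\},\qquad\Delta=\frac1n\sum_j(W_j-\mathbb E_{\omega_j}W_j).$$

*First term.* Conditionally on $\omega$, Proposition 4.4 bounds $T_R(g^\omega)-\mathrm{Err}(g^\omega)$. The event $\omega_j=0$ has probability $1-\gamma\ge1/2$ and is independent of $(Y,\omega^{-j})$. Therefore
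$$\mathbb E\{\mathrm{Err}(g^\omega)-\mathrm{Err}(g)\}^2\le\frac1n\sum_j\mathbb E\{g_j(Y-\omega^{-j})-g_j(Y)\}^2\le\frac2n\mathbb E\|g(Y-\omega)-g(Y)\|^2\le8\gamma R^2.$$

*Second term.* Condition on $Y$, and let $W_j=\sum_{S\subset[n]}W_{j,S}$ be the Hoeffding decomposition in $\omega$. Orthogonality and Cauchy–Schwarz give
$$n^2\,\mathbb E\Delta^2=\sum_S\mathbb E\Big(\sum_{j\in S}W_{j,S}\Big)^2\le\sum_{j,S}|S|\,\mathbb EW_{j,S}^2=\sum_{j,l}\mathbb E\operatorname{Var}_{\omega_l}W_j\le\sum_{j,l}\mathbb E\{W_j(\omega)-W_j(\omega^{-l})\}^2.$$
By Lemma C.1, $|\partial_aJ_0(x,a)|/\{\gamma p(x)\}\le\Lambda:=CRV/\gamma$.

Since $W_j(\omega^{-j})=0$, the squared differences with $l=j$ sum to at most $\Lambda^2\|r(Y-\omega)-r(Y)\|^2\le9\Lambda^2\|\omega\|^2$. For each $l$, those with $j\ne l$ sum to at most $\Lambda^2\|r(Y-\omega)-r(Y-\omega^{-l})\|^2\le9\Lambda^2\omega_l^2$. As $\mathbb E\|\omega\|^2=n\gamma R^2$, we get $\mathbb E\Delta^2\le CR^4V^2/(n\gamma)$.

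Given $Y$, the $K$ copies of $\Delta$ are independent and centered. Together with (7), this shows that
$$\|\widehat T_K-\mathrm{PE}(g,\theta)\|_{L^2}\le C\Big\{\frac{R^2V}{\sqrt{nK\gamma}}+\frac V{\sqrt n}+Ve^{-R^2/2}+R\sqrt\gamma\Big\}.$$
Our choices give $e^{R^2}=nK\gamma\le n$ and $V\le4(nK)^{1/6}/R$. Each term is thus $O(R(nK)^{-1/6})$. ∎

## Appendix C. Technical lemmas

*Proof of Lemma 4.2.* By (3), $B$ is even and $B(\xi)\le e^{\xi^2/4}$. Gaussian convolution is injective on bounded functions, so $\rho_2'$ is nonconstant. Hence $B$ is positive, and it is unbounded by Liouville's theorem.

By Hadamard's three-lines theorem, $\log B$ is convex. Thus $B$ is nondecreasing on $[0,\infty)$. Because $\log B(0)\le0$, the function $\kappa$ is also nondecreasing. Choose $R_0\ge1$ with $B(R_0)\ge e$.

Part (i) follows, since $V=RB(R)/\log B(R)$ and $x/\log x$ increases for $x\ge e$. The first inequality in (ii) is the monotonicity of $\kappa$.

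For the second, let $s$ be the derivative of $\log B$ at a point $\xi\ge R$ where it exists. Convexity gives
$$\log B(\xi)+s(2s-\xi)\le\log B(2s)\le s^2.$$
So $0<\log B(\xi)\le s(\xi-s)$. It follows that $0<s<\xi$ and $\xi-s\ge\kappa(\xi)\ge\kappa(R)$. Integrating proves (ii).

In particular, $B(\xi+1/(1+\xi))\le e^{3/2}B(\xi)$ for $\xi\ge R_0$. The same holds on $[0,R_0]$ with another constant. Cauchy's estimate on circles of radius $1/(1+|\xi|)$ gives (iii). ∎

**Lemma C.1 (Kernel bounds).** *Under Assumption 2, for $R\ge R_0$ and $l=0,1,2$,*
$$\sup_a|\partial_aJ_l(x,a)|\le CM_l(1+|x|/R)^{-4},\qquad(M_0,M_1,M_2)=\big(V,\ V/R,\ Ve^{-R^2/2}/R\big).$$

*Proof.* Let $\sigma_l(\xi)$ be the Fourier transform of $\partial_aJ_l(\cdot,a)$. By integration by parts, it suffices to show that $\int|\sigma_l^{(m)}|\le CR^mM_l$ for $m=0,4$, uniformly in $a$.

The functions $\sigma_0$ and $\sigma_1$ are supported on $|\xi|\le R+1/R$, and $\sigma_2$ is supported on $|\xi|\ge R$. Lemma 4.2(iii) and the product rule give
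$$|\sigma_0^{(m)}|\le CR^mB(\xi),\qquad|\sigma_1^{(m)}|\le\frac{CR^mB(\xi)}{1+|\xi|},\qquad|\sigma_2^{(m)}|\le C|\xi|^{m-1}B(\xi)e^{-\xi^2/2}.$$
Integrate these bounds using Lemma 4.2(ii) and $\kappa(R_0)\le\kappa\le R/4$. For $\sigma_1$ on $[0,R]$, also use $1/(1+\xi)\le(1+R-\xi)/(1+R)$. On $[R,R+1/R]$, use $B(\xi)\le e^{3/2}B(R)$. ∎

The last lemma is a variant of the standard variance bound for the Gaussian divergence operator; compare Bellec and Zhang (2021).

**Lemma C.2 (Conditionally centered sums).** *For Lipschitz functions $H_j,U_j$ of $Y\sim\mathcal N(\theta,I_n)$,*
$$\mathbb E\Big\{\sum_j(I-\mathbb E_j)(H_j+\partial_jU_j)\Big\}^2\le3\sum_j\mathbb E\big(\|\nabla H_j\|^2+\|\nabla U_j\|^2\big).$$

*Proof.* Write $f[\nu]$ for the coefficient of $f$ on the orthonormal Hermite polynomial in $Y-\theta$ with multi-index $\nu$. The sum on the left has coefficient
$$\sum_{j:\nu_j\ge1}\big\{H_j[\nu]+\sqrt{\nu_j+1}\;U_j[\nu+e_j]\big\}.$$
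Since $\sum_{j:\nu_j\ge1}(\nu_j+2)\le3|\nu|$, Cauchy–Schwarz bounds its square by $3|\nu|\sum_j(H_j[\nu]^2+U_j[\nu+e_j]^2)$. Sum over $\nu$ and use $\mathbb E\|\nabla f\|^2=\sum_\nu|\nu|f[\nu]^2$. ∎
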